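# Planar k-means is NP-hard Even When the Coordinates Are Independent

Claude

*Autonomous unpublished manuscript*

**Abstract**

The k-means problem can be solved in polynomial time on a line and is NP-hard in the plane. We ask whether this hardness needs any dependence between the two coordinates, and show that it does not. The problem is NP-hard on sets $X\times\{1,\dots,m\}$, that is, on one-dimensional data to which a uniform noise coordinate has been appended. It is also NP-hard on Cartesian powers $Z^d$ for every fixed $d\ge2$. Our planar instances have polynomially bounded integer coordinates, for which an $n^{O(\sqrt k)}$-time algorithm is known. This exponent is optimal on both planar classes, unless $h$-cliques in $q$-vertex graphs can be found in time $g(h)q^{o(h)}$.

## 1. Introduction

An instance of the k-means problem consists of a set $S$ of $n$ points in $\mathbb R^d$ and an integer $k$. The task is to place $k$ centers so that the total squared distance from the points to their nearest centers is as small as possible. We write $\mathrm{Opt}(S,k)$ for this minimum. In information theory the same task is called optimal quantizer design [7].

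On a line, dynamic programming solves the problem in polynomial time [14]. Mahajan, Nimbhorkar and Varadarajan [10], and independently Vattani [13], proved it NP-hard in the plane. In fixed dimension it has polynomial-time approximation schemes [4, 6], and Inaba, Katoh and Imai [8] solve it exactly in time $n^{O(k)}$.

Recently, Bai, Fomin and Xu [2] lowered the planar exponent to $O(k/(\log k)^{2/3})$ and proved W[1]-hardness in $k$ for each $d\ge3$. Their hardness results do not cover the plane. Bai et al. [1] give algorithms that are subexponential in $n$, together with a reduction from 3-SAT through grid layouts. When the centers must come from a list of $M$ points in the plane, Cohen-Addad et al. [3], following Marx and Pilipczuk [12], achieve time $(n+M)^{O(\sqrt k)}$. For polynomially bounded integer coordinates all possible centroids can be listed, so the unrestricted planar problem then takes time $n^{O(\sqrt k)}$ (see [2, Section 1.2]).

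The reduction of [10] draws a formula in the plane, with a circuit of points for each variable and empty space around it. The formula is thus stored in the way the two coordinates depend on each other. Is this dependence necessary? If the coordinates are independent, then $S$ is a Cartesian product of two easy one-dimensional instances. Nothing can be drawn in such a set, since all its rows are identical. This case is also a basic one for quantization, because $Z^d$ describes blocks of $d$ letters from a memoryless source. We know of no earlier study of its complexity.

We show that independence does not help, even if one coordinate carries no information.

**Theorem 1.** *Fix $\eta>0$. Given an $n$-point set $S=X\times\{1,\dots,m\}$, where $X$ is a set of positive integers, an integer $k$ and a rational $R$, it is NP-hard to decide whether $\mathrm{Opt}(S,k)\le R$. This holds even if all coordinates are at most $n^{1/2+\eta}$. On these instances the problem is also W[1]-hard in $k$. An $f(k)n^{o(\sqrt k)}$-time algorithm for it would yield a $g(h)q^{o(h)}$-time algorithm for finding an $h$-clique in a $q$-vertex graph.*

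**Theorem 2.** *All the conclusions of Theorem 1 hold for sets $S=Z\times Z$, where $Z$ is a set of positive integers. For every fixed $d\ge3$, the k-means problem is NP-hard on sets $S=Z^d$.*

Thus optimal squared-error quantization of a memoryless source is easy at block length one and NP-hard at every larger fixed block length. As a by-product, our planar instances consist of distinct points whose largest and smallest distances have ratio $O(n^{1/2+\eta})$. It was asked in [10] whether hardness survives a linear ratio.

From [10] we take the plan of letting heavy points fix the clustering up to a few choices, letting light points price those choices, and rounding at the end. Clique is encoded by one value per row and one per column of an array, as in Marx's grid tiling reductions [11]. Charging a price for each center is a standard device [9]. What is new is the way of telling identical rows apart. The centers form a nearly perfect grid, and we tune the instance so that certain pairs of its columns can deform along a sine wave at no cost to leading order. The amplitude of the wave stores a vertex. The wave has different heights in different rows, so one pattern, repeated in every row, performs different tests in different rows.

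Section 2 collects definitions and simple facts. Section 3 proves Theorem 1, and Section 4 deduces Theorem 2.

## 2. Preliminaries

We work with measures and pass to point sets at the end.

**Definition 3.** *Let $\rho$ be a compactly supported measure on $\mathbb R^d$ with finite total mass $|\rho|$. For a nonempty finite set $C$ and a price $\lambda>0$, put*

$$\mathrm{Cost}(\rho,C)=\int\min_{c\in C}|p-c|^2\,d\rho(p),\qquad \mathrm{Opt}(\rho,k)=\inf_{|C|\le k}\mathrm{Cost}(\rho,C),$$

$$\mathrm{Opt}_\lambda(\rho)=\inf_C\big(\mathrm{Cost}(\rho,C)+\lambda|C|\big).$$

We reduce from Clique, which is NP-hard and W[1]-hard [5]. Throughout, $\Gamma$ is a simple graph on the vertices $0,\dots,q-1$, and we seek a clique of size $h$. By adding universal vertices we may assume $10\le h\le q$.

**Definition 4.** *The tuple $(\rho,k,R,\Delta,\lambda)$ encodes $(\Gamma,h)$ if*

- *$\mathrm{Opt}(\rho,k)\le R$ when $\Gamma$ has an $h$-clique, and*
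- *$\mathrm{Opt}_\lambda(\rho)\ge R+\Delta+\lambda k$ when it has none.*

The second condition implies $\mathrm{Opt}(\rho,k)\ge R+\Delta$.

Call two probability measures *$\zeta$-close* if they have a coupling with expected distance at most $\zeta$.

**Proposition 5.**

1. *Centers may be taken in any closed convex set that contains the support.*
2. *Let two $\zeta$-close probability measures lie in a closed convex set of diameter $\Lambda$. Their costs for any centers in that set differ by at most $2\Lambda\zeta$, and so do their optima for any $k$.*
3. *Let $\rho$ be a sum of blocks $\rho_1,\dots,\rho_l$, each of mass at least $w$ and diameter at most $\Lambda$. If the blocks are pairwise more than $4\Lambda+2\sqrt{\lambda/w}$ apart, then $\mathrm{Opt}_\lambda(\rho)=\sum_i\mathrm{Opt}_\lambda(\rho_i)$.*
4. *If $\mathrm{Opt}(\rho,1)\le\lambda$, then $\mathrm{Opt}_\lambda(\rho)=\mathrm{Opt}(\rho,1)+\lambda$.*

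**Proof:** For (1), project the centers onto the set. For (2), the integrand of the cost is $2\Lambda$-Lipschitz on the set. For (4), any two centers already have price $2\lambda$.

For (3), suppose that some block has no center within distance $\Lambda+\sqrt{\lambda/w}$. Adding a center at one of its points saves at least $\lambda$. So we may assume that every point is within $2\Lambda+\sqrt{\lambda/w}$ of a center, and then no center serves two blocks. This proves one inequality, and taking unions of center sets proves the other. □

## 3. Reduction from Clique to k-means

Put $N=2h$ and $k=N(N+2)$. Let $\mathcal U$ be Lebesgue measure on $[0,N]$. We construct a measure $\mathcal A$ on the line and take $\rho=\mathcal A\times\mathcal U$. Section 3.1 lists the properties of $\mathcal A$, and Section 3.2 shows that they suffice. Section 3.3 constructs $\mathcal A$, and Section 3.4 turns $\rho$ into a set of integer points.

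### 3.1. Properties of the instance

Define a vector $\varphi\in\mathbb R^N$ and a length $D$ by

$$\varphi_j=\sin\frac{\pi(j-1/2)}{N},\qquad D=\frac1{\sqrt6\,\sin(\pi/2N)}.$$

Since $N\ge20$, we have $5\le D\le N$. The instance has the following properties.

1. There are $C^2$ functions $W_1,\dots,W_h$, supported in $(-q,q)$, with $W_i(0)=0$. The values $|W_i|,|W_i'|,|W_i''|$ are at most $K$, where $K\ge1$ is a fixed polynomial in $q$. We denote the mean of $W_i$ between $x-z$ and $x+z$ by
$$M_i(x,z)=\int_{-1/2}^{1/2}W_i(x+2\beta z)\,d\beta .$$

2. If $\Gamma$ has an $h$-clique, there are $v_1,\dots,v_N\in\{0,\dots,q-1\}$ and $\alpha_1,\dots,\alpha_h\in[0,\frac14]$ with $M_i(v_j,\alpha_i\varphi_j)=1$ for all $i,j$. If it has none, then for all integers $v_j$ and all reals $\alpha_i$,
$$\sum_{i=1}^h\sum_{j=1}^NM_i(v_j,\alpha_i\varphi_j)\le hN-\tfrac12 .$$

3. The parameters are
$$\varepsilon=2^{-10}(hNK)^{-3},\qquad L=64q^2k^2N^2/\varepsilon,\qquad \mu=q^{-c_0},$$
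where $c_0$ is a sufficiently large absolute constant.

4. We have $\mathcal A=\mathcal A_0+\mathcal A_1$. The *heavy part* $\mathcal A_0$ has unit atoms at $1=x_0<x_1<\dots<x_{N+1}$. For $0\le g\le N$, *gap* $g$ lies between $x_g$ and $x_{g+1}$. Its length $D_g$ is $D$ for odd $g$ and $L$ for even $g$.

5. The *light part* $\mathcal A_1$ has atoms of mass $q\mu/2$ at $x_0-1$ and $x_{N+1}+1$. In gap $g$ it is the image of $(\mu/D_g)\nu_g$ under the map $\xi\mapsto\frac12(x_g+x_{g+1})+\mu\xi$. Here $\nu_g$ is a measure of mass $2q$ on $[-q,q]$.

6. Let $F_g(x)=\int(|\xi-x|-|\xi|)\,d\nu_g(\xi)$. For even $g$,
$$F_g(x)=\max_{v\in\mathbb Z,\ |v|\le q}(2vx-\kappa_gv^2),$$
where $\kappa_0=\kappa_N=\frac34$ and $\kappa_g=1$ otherwise. For $g=2i-1$,
$$F_g(x)=P(x)+\varepsilon W_i(x),$$
where $P(x)\le x^2$ everywhere, with equality on $[-q,q]$.

We write $O^*(x)$ for a quantity of absolute value at most $q^{c}x$, where $c$ is an absolute constant *that does not depend on $c_0$*. For example, $\rho$ has diameter $O^*(1)$ and $|\mathcal A_1|=O^*(\mu)$. By enlarging $c_0$ we can make any $O^*(\mu)$ quantity smaller than any given inverse polynomial in $q$.

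The segment $\{x_g\}\times[0,N]$ is called *column* $g$, and the strip $j-1\le y\le j$ is called *row* $j$. Given vectors $s_g,t_g\in\mathbb R^N$ for $0\le g\le N+1$, define $k$ centers by

$$C(s,t)=\big\{(x_g+\mu s_{gj},\ j-\tfrac12+\mu t_{gj}) : 0\le g\le N+1,\ 1\le j\le N\big\}.$$

Put $C_0=C(0,0)$ and $R_0=\mathrm{Cost}(\rho,C_0)$.

In a good solution, the inner centers of row $j$ will all move horizontally by about $\mu v_j$, for an integer $v_j$. Columns $2i-1$ and $2i$ will deform vertically in opposite directions, in proportion to $\alpha_i\varphi$. The light points between these two columns then earn a reward proportional to $M_i(v_j,\alpha_i\varphi_j)$ in row $j$.

### 3.2. Correctness of the reduction

We first show that every competitive set of centers is close to $C_0$.

**Lemma 1.** *If $\mathrm{Cost}(\rho,C)+|C|/6\le R_0+k/6$, then $C=C(s,t)$ for some $s,t$ with entries $O^*(1)$.*

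**Proof:** Let $\rho_0=\mathcal A_0\times\mathcal U$ and $\rho_1=\mathcal A_1\times\mathcal U$. Assign each point to its nearest center, breaking ties by a fixed order. Each center then serves an interval, possibly empty, of each column.

Give each $c\in C$ a *home* column that is horizontally nearest to it. All other columns are at distance at least $D/2\ge1$ from $c$. Let $\ell_c$ and $m_c$ be the length and midpoint of the interval that $c$ serves at home. Let $\ell'_c$ be the total length that it serves on other columns. On $\rho_0$, the center $c$ pays at least
$$\ell_c^3/12+\ell_c|c-m_c|^2+\ell_c'.$$

The columns have total length $k$, and for $\ell\ge0$,
$$\frac{\ell^3}{12}+\frac16-\frac\ell4=\frac{(\ell-1)^2(\ell+2)}{12}\ge\frac{(\ell-1)^2}6 .$$
Therefore
$$\gamma:=\mathrm{Cost}(\rho_0,C)+\frac{|C|}6-\frac k4\ \ge\ \sum_{c\in C}\Big(\frac{(\ell_c-1)^2}6+\ell_c|c-m_c|^2+\frac34\ell'_c\Big).\tag{1}$$
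Since $\mathrm{Cost}(\rho_0,C_0)=k/12$, the hypothesis says that
$$\gamma\le\mathrm{Cost}(\rho_1,C_0)-\mathrm{Cost}(\rho_1,C).\tag{2}$$

In particular $\gamma=O^*(\mu)$, so $N\sqrt\gamma$ is as small as we wish. By (1), every center has $\ell_c=1+O(\sqrt\gamma)$ and $|c-m_c|=O(\sqrt\gamma)$. Moreover, the home intervals cover all but length $O(\gamma)$ of each column. Hence each column $g$ is home to exactly $N$ centers, and the $j$th of them is within $O(N\sqrt\gamma)$ of $(x_g,j-\frac12)$.

Let $\sigma=O(N\sqrt\gamma)$ be the largest of these displacements. The right side of (2) is $O^*(\mu\sigma)$, because $\rho_1$ has mass $O^*(\mu)$ and each squared distance changes by $O^*(\sigma)$. Thus $\sigma^2=O^*(\mu\sigma)$, and $\sigma=O^*(\mu)$. □

Next we expand the cost around $C_0$. For $y\in\mathbb R^N$ put
$$T(y)=\frac{y_1^2+y_N^2}2+\frac14\sum_{j=1}^{N-1}(y_{j+1}-y_j)^2 .$$
Write $\bar s_{gj}=\frac12(s_{gj}+s_{g+1,j})$, and define
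$$H(s,t)=\sum_{g=0}^{N+1}\big(|s_g|^2+T(t_g)\big)-\sum_{g=0}^N\sum_{j=1}^N\int_{-1/2}^{1/2}F_g\Big(\bar s_{gj}+\beta\,\frac{t_{gj}-t_{g+1,j}}{D_g}\Big)d\beta .$$

**Lemma 2.** *If the entries of $s,t$ are $O^*(1)$, then*
$$\mathrm{Cost}(\rho,C(s,t))=R_0+\mu^2H(s,t)+O^*(\mu^3).$$

**Proof:** Passing from $C_0$ to $C(s,t)$ changes each squared distance from the support to a center by $O^*(\mu)$. So column $g$ is served by its own centers, and the light points of gap $g$ by the centers of columns $g$ and $g+1$. The two outer light segments are served by the outer columns. Every point is served from its own row, except within *exceptional strips* of width $O^*(\mu)$ around the integer heights.

*Columns.* Let $y_j=j-\frac12+\mu t_{gj}$. Outside the exceptional strips, a point of column $g$ at height $y$ in row $j$ pays $\mu^2s_{gj}^2+\min_l(y-y_l)^2$. Inside them, this expression is off by $O^*(\mu^2)$. So, up to $O^*(\mu^3)$, the column costs
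$$\mu^2|s_g|^2+\frac{y_1^3}3+\sum_{j<N}\frac{(y_{j+1}-y_j)^3}{12}+\frac{(N-y_N)^3}3 .$$
The terms linear in $\mu$ cancel, leaving $N/12+\mu^2(|s_g|^2+T(t_g))+O^*(\mu^3)$.

*Gaps.* Fix $g$ and $j$. In this paragraph write $s,t$ for $s_{gj},t_{gj}$, write $s',t'$ for $s_{g+1,j},t_{g+1,j}$, and write $\bar s$ for $\bar s_{gj}$. Consider the light point with parameter $\xi$ at height $j-\frac12+\beta$. Up to $O^*(\mu^2)$, its squared distances to the two centers beside it are
$$\tfrac14D_g^2+\beta^2+\mu\big(D_g(\xi-s)-2\beta t\big)\quad\text{and}\quad\tfrac14D_g^2+\beta^2+\mu\big(D_g(s'-\xi)-2\beta t'\big).$$
The minimum of two numbers is their mean minus half their absolute difference. So, up to $O^*(\mu^2)$, the smaller squared distance exceeds its value for $C_0$ by
$$\mu D_g\Big(\frac{s'-s}2-\Big|\xi-\bar s-\beta\frac{t-t'}{D_g}\Big|+|\xi|\Big)-\mu\beta(t+t').$$
Integrating against $(\mu/D_g)\,d\nu_g(\xi)\,d\beta$ gives
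$$\mu^2\Big(q(s'-s)-\int_{-1/2}^{1/2}F_g\big(\bar s+\beta(t-t')/D_g\big)\,d\beta\Big)+O^*(\mu^3).$$

*Outer segments.* In row $j$ they contribute $q\mu^2s_{0j}$ and $-q\mu^2s_{N+1,j}$, up to $O^*(\mu^3)$. These cancel the telescoping sum of the terms $q\mu^2(s'-s)$.

Finally, the light points in the exceptional strips have mass $O^*(\mu^2)$, and our formulas are off by $O^*(\mu)$ there. □

The matrix of $T$ sends $y$ to the vector with entries $\frac14(2y_j-y_{j-1}-y_{j+1})$, where $y_0=-y_1$ and $y_{N+1}=-y_N$. For $l=1,\dots,N$ it therefore has the eigenvector $(\sin(l\pi(j-\frac12)/N))_j$, with eigenvalue $e_l=\sin^2(l\pi/2N)$. The lowest eigenvector is $\varphi$, and
$$e_1=\frac1{6D^2}\ge\frac1{N^2},\qquad \frac{e_2}{e_1}=4\cos^2\frac\pi{2N}\ge3.\tag{3}$$

**Lemma 3.**

1. *If $\Gamma$ has an $h$-clique, then $H(s,t)\le-\varepsilon(hN-\frac18)$ for some $s,t$ with entries $O^*(1)$.*
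2. *Otherwise $H(s,t)\ge-\varepsilon(hN-\frac14)$ for all $s,t$.*

**Proof:** Each $F_g$ is $2q$-Lipschitz and vanishes at $0$. By (3),
$$H(s,t)\ge|(s,t)|^2/N^2-4qk\,|(s,t)| .$$
Thus $H>0$ if some entry exceeds $B=4qkN^2$ in absolute value. From now on we consider only entries bounded by $B$.

Let $\tilde H$ be obtained from $H$ by replacing each integral that belongs to an even gap by $F_g(\bar s_{gj})$. Then
$$|H-\tilde H|\le 2qkB/L=\varepsilon/8.\tag{4}$$

We split $\tilde H$ into pieces. Divide each term $s_{gj}^2$ equally between the two gaps next to column $g$. An outer column gives the whole term to its only gap.

*Even gaps.* Let $v=v_{gj}$ attain the maximum that defines $F_g(\bar s_{gj})$. For $0<g<N$, the contribution of gap $g$ in row $j$ is
$$\tfrac12s_{gj}^2+\tfrac12s_{g+1,j}^2-2v\bar s_{gj}+v^2=\tfrac12(s_{gj}-v)^2+\tfrac12(s_{g+1,j}-v)^2.\tag{5}$$
For $g=0$ and $g=N$, the choice $\kappa_g=\frac34$ gives respectively
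$$(s_{0j}-\tfrac v2)^2+\tfrac12(s_{1j}-v)^2\quad\text{and}\quad\tfrac12(s_{Nj}-v)^2+(s_{N+1,j}-\tfrac v2)^2.\tag{6}$$
For any other integer $v$ with $|v|\le q$, these expressions bound the contribution from above.

*Odd gaps.* Let $g=2i-1$ and $z_i=(t_g-t_{g+1})/2D$. Since $P(x)\le x^2$, the contribution of gap $g$ in row $j$ is at least
$$\tfrac14(s_{gj}-s_{g+1,j})^2-\tfrac13z_{ij}^2-\varepsilon M_i(\bar s_{gj},z_{ij}).\tag{7}$$
Equality holds if $|\bar s_{gj}|+|z_{ij}|\le q$.

*The terms $T$.* Write $z_i=\alpha_i\varphi+z_i^\perp$, with $z_i^\perp$ orthogonal to $\varphi$. For $g=2i-1$, the parallelogram law and (3) give
$$T(t_g)+T(t_{g+1})\ge\tfrac12T(t_g-t_{g+1})=\frac{T(z_i)}{3e_1}\ge\tfrac13|z_i|^2+\tfrac23|z_i^\perp|^2.\tag{8}$$
Equality holds if $t_g=-t_{g+1}$ is a multiple of $\varphi$. The term $\frac13|z_i|^2$ cancels the negative squares in (7), which is the reason for our choice of $D$. The remaining terms $T(t_0)$ and $T(t_{N+1})$ are nonnegative.

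For part (1), take $v_j$ and $\alpha_i$ from Property 2. Set
$$s_{gj}=v_j\ \ (1\le g\le N),\qquad s_{0j}=s_{N+1,j}=v_j/2,$$
$$t_{2i-1}=-t_{2i}=D\alpha_i\varphi,\qquad t_0=t_{N+1}=0 .$$
All entries are bounded by $B$. The expressions (5) and (6) vanish at $v=v_j$, and (7) and (8) are tight. So $\tilde H\le-\varepsilon hN$, and (4) gives the claim.

For part (2), adding the pieces gives $\tilde H\ge E-\varepsilon\Psi$. Here
$$\Psi=\sum_{i,j}M_i(\bar s_{2i-1,j},z_{ij}),$$
and $E$ is the sum of all the expressions (5) and (6), the first terms of (7), and the terms $\frac23|z_i^\perp|^2$.

Let $\tau=1/(32hNK)$, so that $\varepsilon\Psi\le\varepsilon hNK=\tau^2$. If $E>\tau^2$, then $\tilde H>0$ and (4) finishes the proof. So suppose that $E\le\tau^2$. Then each of the following is at most $2\tau$:

- the difference between $v_{gj}$ and the entry of $s$ in row $j$ of any of the columns $1,\dots,N$ that borders the even gap $g$;
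- the difference between $s_{gj}$ and $s_{g+1,j}$, for odd $g$;
- the norm of $z_i^\perp$.

It follows that $|v_{gj}-v_{g+2,j}|\le6\tau<1$. So the integers $v_{gj}$ of row $j$ have a common value $v_j$. Moreover, $|\bar s_{2i-1,j}-v_j|\le2\tau$ and $|z_{ij}-\alpha_i\varphi_j|\le2\tau$.

The function $M_i$ is $K$-Lipschitz in each argument. By Property 2,
$$\Psi\le hN-\tfrac12+4hNK\tau=hN-\tfrac38 .$$
Hence $\tilde H\ge-\varepsilon(hN-\frac38)$, and (4) gives the claim. □

**Lemma 4.** *Let $R=R_0-\mu^2\varepsilon(hN-\frac5{32})$ and $\Delta=\mu^2\varepsilon/16$. Then $(\rho,k,R,\Delta,\frac16)$ encodes $(\Gamma,h)$.*

**Proof:** Take $c_0$ so large that the error in Lemma 2 is at most $\mu^2\varepsilon/32$, both for the displacements of Lemma 1 and for those of Lemma 3(1). If there is a clique, Lemmas 2 and 3(1) give $k$ centers of cost at most $R$.

Suppose that there is no clique, and let $C$ be any set of centers. If $C$ violates the hypothesis of Lemma 1, then
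$$\mathrm{Cost}(\rho,C)+|C|/6>R_0+k/6\ge R+\Delta+k/6 .$$
Otherwise $|C|=k$, and Lemmas 2 and 3(2) give
$$\mathrm{Cost}(\rho,C)\ge R_0-\mu^2\varepsilon(hN-\tfrac7{32})=R+\Delta.\qquad\square$$

### 3.3. The details of the construction

It remains to supply the functions $W_i$ and the measures $\nu_g$.

1. **The tests.** For $i,j\in\{1,\dots,h\}$, call a pair of vertices $(u,v)$ *$(i,j)$-compatible* if either $i=j$ and $u=v$, or $i\ne j$ and $uv$ is an edge. The graph has an $h$-clique exactly when there are vertices $u_1,\dots,u_h,v_1,\dots,v_h$ such that every pair $(u_i,v_j)$ is $(i,j)$-compatible.

2. **The addresses.** For a vertex $u$ and $1\le j\le h$, put
$$a_u=\frac18\Big(1+\frac u{qN^2}\Big),\qquad\theta_{ju}=a_u\varphi_j,\qquad\delta=\frac1{32qN^3}.$$
Consecutive numbers $a_u$ differ by $4N\delta$. Also $\varphi_1\ge1/N$, and for $j<h$,
$$\varphi_{j+1}-\varphi_j=2\cos\frac{\pi j}N\,\sin\frac\pi{2N}\ge\frac4{N^2}.$$
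Consequently
$$\theta_{j,u+1}-\theta_{ju}\ge4\delta,\qquad\theta_{j+1,0}-\theta_{j,q-1}\ge\frac3{8N^2}>(N+1)\delta.\tag{9}$$
The intervals $[\theta_{ju}-\delta,\theta_{ju}+\delta]$ are therefore disjoint. They all lie in $(0,\frac14)$.

3. **The functions.** Let $\psi(x)=\max(0,1-x^2)^4$, which is $C^3$. For a vertex $v$ put
$$w_{iv}(x)=\sum_{(j,u)}\psi\Big(\frac{x-\theta_{ju}}\delta\Big),$$
where the sum runs over all $(j,u)$ for which $(u,v)$ is $(i,j)$-compatible. For all other integers $v$ put $w_{iv}=0$. Thus $0\le w_{iv}\le1$. Define
$$G_i(x)=\sum_v(x-v)\,w_{iv}(|x-v|),\qquad W_i=G_i'.$$
The summands have disjoint supports inside $(-q,q)$, and they vanish near every integer. So $|G_i|\le\frac14$, and Property 1 holds with $K=O(\delta^{-3})$, which is polynomial in $q$.

4. **The measures.** For even $g$, let $\nu_g$ have unit atoms at $\kappa_g(v+\frac12)$ for $v=-q,\dots,q-1$. For $g=2i-1$, let $\nu_g$ have the positive density $1+\frac\varepsilon2W_i''$ on $[-q,q]$. In both cases the mass is $2q$. The function $F_g$ is determined by three conditions: $F_g''=2\nu_g$, $F_g(0)=0$, and slope $-2q$ far to the left. The functions in Property 6 satisfy these conditions, with $P(x)=2q|x|-q^2$ for $|x|>q$.

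Only Property 2 is left to verify. For $z\neq0$ we have $M_i(v,z)=(G_i(v+z)-G_i(v-z))/2z$. Hence, for every integer $v$,
$$M_i(v,z)=w_{iv}(|z|)\ \text{ if }|z|\le\tfrac12,\qquad M_i(v,z)\le\tfrac12\ \text{ if }|z|>\tfrac12.\tag{10}$$

Suppose that $u_1,\dots,u_h$ is a clique. Take $\alpha_i=a_{u_i}$, and $v_j=v_{N+1-j}=u_j$ for $j\le h$. Since $\varphi_j=\varphi_{N+1-j}$, equation (10) gives $M_i(v_j,\alpha_i\varphi_j)=1$ for all $i$ and $j$.

Conversely, suppose that the sum in Property 2 exceeds $hN-\frac12$. Each term is at most $1$, so each term exceeds $\frac12$. Fix $i$. By (10), for every $j\le h$ the integer $v_j$ is a vertex, and $|\alpha_i|\varphi_j$ is within $\delta$ of some $\theta_{j'u}$ such that $(u,v_j)$ is $(i,j')$-compatible.

The smallest address is $\theta_{1,0}$ and the largest is $\theta_{h,q-1}$. So the cases $j=1$ and $j=h$ give
$$a_0-N\delta<|\alpha_i|<a_{q-1}+N\delta .$$
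For every $j\le h$, the number $|\alpha_i|\varphi_j$ therefore lies between $\theta_{j,0}-N\delta$ and $\theta_{j,q-1}+N\delta$. By (9), this forces $j'=j$. Then $\big||\alpha_i|-a_u\big|<N\delta$, which determines $u=u_i$ independently of $j$. Thus every pair $(u_i,v_j)$ is $(i,j)$-compatible, and $\Gamma$ has an $h$-clique.

### 3.4. Passing to integer coordinates

The mass and diameter of $\rho$, as well as $1/\Delta$, are polynomial in $q$. By Proposition 5(2), there is an inverse polynomial $\zeta$ with the following property. If each factor of the probability measure $\rho/|\rho|$ is replaced by a $2\zeta$-close one, the optimum changes by less than $\Delta/(10|\rho|)$.

The measure $\mathcal A$ consists of polynomially many atoms and intervals, and on each interval its density is a polynomial of bounded degree. All these data can be computed to polynomially many bits in polynomial time. Cut the intervals into short pieces, move each piece and each atom to a nearby rational point, and round the normalized masses to multiples of $1/r$, for a large polynomial $r$. This gives rationals $0\le\xi_1\le\dots\le\xi_r$ whose uniform distribution is $\zeta$-close to $\mathcal A/|\mathcal A|$.

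Now put
$$J=\lceil(r+1)/\zeta\rceil,\qquad X=\{\lfloor J\xi_l\rfloor+l:1\le l\le r\},\qquad m=NJ .$$
The set $X$ consists of $r$ distinct positive integers. After division by $J$, the uniform distributions on $X$ and on $\{1,\dots,m\}$ are $2\zeta$-close to the normalizations of $\mathcal A$ and $\mathcal U$. Hence $S=X\times\{1,\dots,m\}$ satisfies
$$\Big|\frac{|\rho|}{rmJ^2}\,\mathrm{Opt}(S,k)-\mathrm{Opt}(\rho,k)\Big|<\frac\Delta{10}.$$

The same discretization lets us approximate $R_0$, and hence $R$, to any inverse polynomial accuracy. By Lemma 4, a close rational approximation of $(R+\Delta/2)\,rmJ^2/|\rho|$ is a threshold that separates the two cases.

All coordinates are at most $rq^c$, for a constant $c$ that does not depend on $r$. Also $n=rm\ge r^2$. By repeating all the $\xi_l$ equally often before defining $J$, we can ensure $r\ge q^{c/2\eta}$. The coordinates are then at most $n^{1/2+\eta}$.

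The reduction runs in polynomial time, and it has $n=q^{O(1)}$ and $k=O(h^2)$. This proves all the claims of Theorem 1. □

## 4. Identically distributed coordinates

To prove Theorem 2, we put $\mathcal A$ and a faint copy of $\mathcal U$ on one line and square the result. Let
$$b=N^{-4},\qquad\lambda=b/6,\qquad\mathcal Z=\mathcal A+b\,\mathcal U',$$
where $\mathcal U'$ is a translate of $\mathcal U$ far to the right. The measure $\mathcal Z\times\mathcal Z$ has four blocks: two congruent copies of $b\rho$, the block $b^2\,\mathcal U'\times\mathcal U'$, and the block $\mathcal A\times\mathcal A$. A polynomial translation is enough for Proposition 5(3) to apply.

The last block is the heaviest, so we need its optimum accurately.

**Lemma 5.** *Let $\omega=2|\mathcal A|\,\mathrm{Opt}(\mathcal A,N+2)$. Then*
$$\mathrm{Opt}(\mathcal A\times\mathcal A,(N+2)^2)\le\omega,\qquad\mathrm{Opt}_\lambda(\mathcal A\times\mathcal A)\ge\omega+\lambda(N+2)^2-O^*(\mu^3).$$

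**Proof:** For the first bound, take the Cartesian square of an optimal set of centers for $\mathcal A$.

For the second, let $Q=\{x_0,\dots,x_{N+1}\}$. It suffices to consider sets $C$ that, with prices included, are no worse than $Q\times Q$. The value of $Q\times Q$ is $\lambda(N+2)^2+O^*(\mu)$.

Each point of $Q\times Q$ has mass $1$, and the unit discs around these points are disjoint. If a disc contains no center, its grid point pays at least $1\ge2\lambda$. So every empty disc and every surplus center adds at least $\lambda$ to the baseline $\lambda(N+2)^2$. For large $c_0$, it follows that $C$ has exactly one center in each disc and no others.

Let $\sigma$ be the largest distance between a center and its grid point. Compared with $Q\times Q$, the grid points pay at least $\sigma^2$ more. The rest of the measure has mass $O^*(\mu)$ and saves at most $O^*(\mu\sigma)$. Hence $\sigma=O^*(\mu)$.

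Split the squared distance from each point to its center into a horizontal and a vertical part. The points at height $x_g$ are served by the $N+2$ centers near that height. So, for each of the $N+2$ values of $g$, their horizontal cost is at least $\mathrm{Opt}(\mathcal A,N+2)$.

The measure $\mathcal A_1\times\mathcal A_1$ has mass $O^*(\mu^2)$. Its horizontal cost is therefore at least
$$|\mathcal A_1|\,\mathrm{Cost}(\mathcal A_1,Q)-O^*(\mu^3)\ \ge\ |\mathcal A_1|\,\mathrm{Opt}(\mathcal A,N+2)-O^*(\mu^3),$$
where we used $\mathrm{Cost}(\mathcal A_1,Q)=\mathrm{Cost}(\mathcal A,Q)$.

Since $|\mathcal A|=N+2+|\mathcal A_1|$, the total horizontal cost is at least $\omega/2-O^*(\mu^3)$. By symmetry, so is the vertical cost. □

**Lemma 6.** *Let $k'=2k+(N+2)^2+1$ and $R'=2bR+\omega+\lambda$. Then $(\mathcal Z\times\mathcal Z,k',R',b\Delta,\lambda)$ encodes $(\Gamma,h)$.*

**Proof:** With one center, the block $b^2\,\mathcal U'\times\mathcal U'$ costs $b^2N^4/6=\lambda$. If there is a clique, give the four blocks $k$, $k$, $1$ and $(N+2)^2$ centers. By Lemmas 4 and 5, the total cost is at most $R'$.

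If there is no clique, Proposition 5(3,4) and Lemmas 4 and 5 give
$$\begin{aligned}\mathrm{Opt}_\lambda(\mathcal Z\times\mathcal Z)&\ge2\big(b(R+\Delta)+\lambda k\big)+2\lambda+\omega+\lambda(N+2)^2-O^*(\mu^3)\\&=R'+\lambda k'+2b\Delta-O^*(\mu^3).\end{aligned}$$
For large $c_0$ the error is at most $b\Delta=b\mu^2\varepsilon/16$. □

**Proof of Theorem 2:** The number $\omega$ can be approximated to any inverse polynomial accuracy, by discretizing $\mathcal A$ and solving a one-dimensional instance [14]. Apply the procedure of Section 3.4 to $\mathcal Z$, and use the resulting integer set $Z$ in both coordinates. We have $k'=O(h^2)$ and $n=r^2$, so Lemma 6 gives all the planar claims.

Now fix $d\ge3$. Let $\mathcal Z'$ consist of $p\mathcal Z$ and one unit atom far to its right, where $p$ is a small inverse polynomial. The $d$th power of $\mathcal Z'$ has one block for each set $I\subseteq\{1,\dots,d\}$, namely a copy of $(p\mathcal Z)^{|I|}$ lying in a flat of dimension $|I|$. Use the price $p^2\lambda$. If the atom is at a large enough polynomial distance, Proposition 5(1,3) lets us treat each block separately within its flat.

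- If $|I|=0$ or $|I|\ge3$, the block costs at most $p^2\lambda$ with one center, provided that $p$ is small enough. By Proposition 5(4), one center is optimal, and we allot one.
- If $|I|=1$, the block is one-dimensional. An optimal solution with prices uses polynomially many centers, since the price is an inverse polynomial and the one-center cost is polynomial. By discretization and [14], we find a number of centers whose optimum, with prices included, is within $p^2b\Delta/d$ of the best. We allot that number.
- If $|I|=2$, the block is $p^2\,\mathcal Z\times\mathcal Z$. We allot $k'$ centers.

Let $k''$ be the total number of centers allotted. Let $R''$ be $\binom d2p^2R'$ plus the optimal costs of the other blocks with their allotted centers. We can approximate $R''$ to any inverse polynomial accuracy.

If there is a clique, the optimum with $k''$ centers is at most $R''$. Otherwise, summing the lower bounds over the blocks and subtracting $p^2\lambda k''$ shows that it is at least
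$$R''+\Big(\binom d2-1\Big)p^2b\Delta .$$
The gap is an inverse polynomial, so discretizing $\mathcal Z'$ as in Section 3.4 completes the reduction. □

## 5. Discussion

Planar k-means remains hard when the two coordinates are independent, even if one of them is uniform or both have the same distribution. The relative gap in our instances is an inverse polynomial. Unless P = NP, it cannot be made constant, because of the approximation schemes of [4, 6]. Several questions remain.

- Our noise coordinate is uniform, which makes the form $T$ and its eigenvectors explicit. Does Theorem 1 hold for discretized Gaussian noise?
- The source in Theorem 2 has many sharp peaks. Is the problem still hard for a memoryless source whose distribution is unimodal, or log-concave?
- For $d\ge3$ our number of centers depends on $q$, so we obtain NP-hardness but no parameterized lower bound. For general point sets in these dimensions, an exponent $o(k)$ would yield a faster algorithm for Clique [2]. Can Cartesian powers be clustered in time $n^{o(k)}$?
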